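# Secret Keys for All Info-Clusters from One Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate mutual information (MMI) of a group of random variables is the rate of the secret key that the group can agree on by itself. However, generating the key of one info-cluster can expose the keys of others. For every memoryless source with $m$ users and finite alphabets, we give one public discussion that produces mutually independent keys for all the clusters, secret from an eavesdropper. Every group of users then shares keys at a rate of at least its MMI divided by $O(\log^2 m)$. The factor improves to $O(\log m)$ for finite linear sources, and for all sources whose positive critical values lie within a polynomial ratio of each other. For both classes the logarithm is optimal in the worst case, even with interaction and randomization. It also follows that the total correlation of any finite source equals, up to a factor $O(\log m)$, the total amount of group key that can be distilled from it.

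## I. Introduction

Info-clustering [1] arranges $m$ random variables in a hierarchy according to their multivariate mutual information (MMI) [2]. Chan, Al-Bashabsheh and Zhou [3] showed how to build this hierarchy from the bottom, by repeatedly merging the clusters of largest normalized total correlation. The case for the MMI rests on a coding theorem. If each variable is observed by a different user, the MMI of a group is the largest rate of a secret key that its members can generate by public discussion among themselves [4], [5].

That theorem concerns one cluster at a time, and it does not give an operational meaning to the hierarchy as a whole. Two known protocols climb the hierarchy: successive omniscience [6] and recursive data exchange [7]. Both end with everyone knowing everything, so no smaller cluster retains a secret beyond that of the whole group. Serving the clusters in turn guarantees each only a fraction $1/(m-1)$ of its MMI. Simultaneous generation of several keys has been studied for three terminals [8], [9] and for particular network models [10], [11], while recent work on the partition bound [12] treats a single group. We know of no earlier guarantee for the hierarchy of a general source beyond time-sharing.

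We show that the whole hierarchy can be turned into independent keys at a polylogarithmic loss. For every finite source, one discussion and at most $m-1$ keys give each of the exponentially many groups an $\Omega(1/\log^2 m)$ fraction of its MMI. The worst-case loss is $\Theta(\log m)$ for finite linear sources, and also for sources whose positive critical values have a polynomially bounded ratio. For the remaining sources a gap between $\log m$ and $\log^2 m$ is left open.

The starting point is the merging rule of [3]. It limits the dependence among clusters that have not yet been merged, and we use this limit to control leakage. The other tools are random binning [13], [14] and the heavy path decomposition of Sleator and Tarjan [15]. The converse iterates over many levels a single-level argument familiar from lower bounds on the discussion rate [16].

## II. Motivation

Two small sources show the obstacles. Let $X_a$ and $X_b$ be independent uniform bits, and first take

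$$Z_1=Z_2=(X_a,X_b),\qquad Z_3=X_a,\qquad Z_4=X_b. \tag{2.1}$$

The clusters are $\{1,2\}$, with MMI 2, and $\{1,2,3,4\}$, with MMI 1. Without discussion, users 1 and 2 share two secret bits. If user 1 publishes $X_a\oplus X_b$, all four users share the secret $X_a$, but users 1 and 2 are left with only that bit.

Let $c_0$ be the key rate shared by all four users, and $c_1$ the total key rate shared by users 1 and 2. We will see that every protocol has $c_0+c_1\le 2$. Hence the best common fraction of the two MMIs is $2/3$. It is attained by publishing $X_a\oplus X_b$ on two thirds of the samples. So nested clusters compete.

Disjoint clusters compete too. Take

$$Z_1=Z_2=X_a,\qquad Z_3=Z_4=X_b,\qquad Z_5=Z_6=X_a\oplus X_b. \tag{2.2}$$

Each of the three pairs has MMI 1, but the source has only two bits of entropy, so the pairs cannot hold independent one-bit keys. The dependence that causes this also merges the pairs into a larger cluster, with MMI $1/2$. We will charge the loss of the smaller clusters to the merges above them, and make up for it with the keys of the larger clusters.

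## III. Problem formulation

Let $V=\{1,\dots,m\}$, and let $Z_V$ be a vector of finite-valued random variables that are not mutually independent. Logarithms are to base 2. Write $h(S):=H(Z_S)$, and $r(S):=\sum_{i\in S}r_i$ for a vector $r$. For a family $\mathcal G$ of disjoint non-empty subsets of $V$, put

$$D(\mathcal G):=\sum_{C\in\mathcal G}h(C)-h\Big(\bigcup\mathcal G\Big).$$

This is the divergence of the joint law of $(Z_C)_{C\in\mathcal G}$ from the product of its marginals. It therefore cannot increase when each $Z_C$ is replaced by a function of it. The *total correlation* $T(Z_V)$ is its value on the partition into singletons.

A *group* is a set $B\subseteq V$ with $|B|\ge2$. Its MMI is

$$I(Z_B):=\min_{\mathcal P}\frac{D(\mathcal P)}{|\mathcal P|-1},$$

where $\mathcal P$ ranges over the partitions of $B$ into at least two blocks. A *cluster* is a maximal group with MMI greater than $\gamma$, for some real $\gamma$. Two intersecting groups satisfy [2]

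$$I(Z_{B\cup B'})\ge\min\{I(Z_B),I(Z_{B'})\}. \tag{3.1}$$

The source is *finite linear* if every $Z_i$ is a linear function of one uniform vector over a finite field.

We use the key agreement model of [4], with one key for each group. The distribution is known. User $i$ observes $n$ i.i.d. samples $Z_i^n$ and an independent, finite-valued private randomization $U_i$. The users take turns broadcasting functions of their own observations and of the earlier messages. Let $F$ denote the transcript.

For each group $A$ there is a key $K_A$ taking $2^{nR_A+o(n)}$ values. We require that, as $n\to\infty$:

- every member of $A$ recovers $K_A$ with probability tending to 1;
- the total variation distance between $(F,(K_A)_A)$ and $(F,(K^{\circ}_A)_A)$ tends to 0, where the $K_A^\circ$ are uniform and independent of each other and of $F$.

As for the secret key of [4], secrecy is against an eavesdropper who sees $F$. We do not ask that $K_A$ be hidden from the observations of users outside $A$.

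A rate tuple $R=(R_A)_A$ is *achievable* if it lies in the closure of the tuples obtained in this way. The achievable set is convex by time-sharing, and rates can always be lowered. The members of a group $B$ share all the keys of its supersets, at total rate

$$\bar R(B):=\sum_{A\supseteq B}R_A .$$

The *price of simultaneity* $\kappa(Z_V)$ is the least $\kappa$ for which some achievable $R$ satisfies

$$\bar R(B)\ge I(Z_B)/\kappa\qquad\text{for every group }B. \tag{3.2}$$

## IV. Preliminaries

### A. The dendrogram

For a cluster $C$, call $\gamma(C):=I(Z_C)$ its *height*.

**Proposition 4.1** ([1]–[3], [17]). *The clusters and singletons form a tree under inclusion, with root $V$. The children of a cluster $C$ are the blocks of the finest partition attaining $I(Z_C)$. Let $q(C)$ be their number.*

1. *A cluster has a strictly larger height than its parent. The smallest cluster containing a group $B$ has height at least $I(Z_B)$.*
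2. *Every non-empty family $\mathcal F$ of children of $C$ satisfies*
$$D(\mathcal F)\le(|\mathcal F|-1)\gamma(C), \tag{4.1}$$
*with equality for the family of all children.*
3. *List each height $\gamma(C)$ with multiplicity $q(C)-1$, to obtain the critical values $\lambda_1\le\dots\le\lambda_{m-1}$. Then, with $\mathcal P$ ranging over all partitions of $V$,*
$$\min_{\mathcal P}\,[D(\mathcal P)-\gamma(|\mathcal P|-1)]=-\sum_i(\gamma-\lambda_i)^+\qquad\text{for all real }\gamma. \tag{4.2}$$

Inequality (4.1) is the form of the merging rule of [3] that we need. It follows by comparing the partition of $C$ into its children with the partition in which $\mathcal F$ is merged.

By part 1, it suffices to check (3.2) on clusters. The equality case of (4.1) gives $\sum_i\lambda_i=T(Z_V)$. We write $\Delta$ for the ratio of the largest critical value to the smallest positive one.

**Proposition 4.2** ([2], [4], [5]). *If $0\le\tau\le I(Z_C)$, there is a vector $r\ge0$ indexed by $C$ such that*

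$$r(S)\le h(S)-\tau\quad\text{for }\emptyset\ne S\subseteq C,\qquad r(C)=h(C)-\tau. \tag{4.3}$$

Such a vector is a base of the Dilworth truncation of $h-\tau$ on $C$.

### B. Random binning

Let $X_1,\dots,X_k$ be finite-valued variables, sampled i.i.d. A *bin* with scope $S$ and rate $\rho$ is the value at $X_S^n$ of a uniformly random map into $\lceil2^{n\rho}\rceil$ symbols. Different bins use independent maps.

**Proposition 4.3.** *The following hold on average over the maps, as $n\to\infty$.*

1. *Let $i\in C$, and consider some bins with scopes inside $C$. Suppose that for every non-empty $S\subseteq C\setminus\{i\}$, the bins whose scopes meet $S$ have total rate greater than $H(X_S\mid X_{C\setminus S})$. Then $X_C^n$ can be decoded from $X_i^n$ and the bins with vanishing error.*
2. *Suppose that every non-empty subfamily of a family of bins has total rate less than the entropy of the variables in the union of its scopes. Then the family tends in total variation to a tuple of independent uniform variables.*

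Part 1 is the Slepian–Wolf union bound [13] over jointly typical candidates. Part 2 is [14, Theorem 1]. Since both hold on average, fixed maps satisfy any finite number of such conclusions together.

## V. Main results

Choose one largest child of every cluster and call it *heavy*. The other children are *light*. The tree splits into *heavy paths*, each of which descends through heavy children to a singleton.

Set $a(V)=\ell(V)=0$. For a child $B$ of $C$, set

$$(a(B),\ell(B)):=\begin{cases}(a(C),\ \ell(C))&\text{if $B$ is heavy},\\ (\gamma(C),\ \ell(C)+1)&\text{if $B$ is light}.\end{cases}$$

Thus $a(C)$ is the height at which the heavy path of $C$ is attached to the rest of the tree. The *excess* of a cluster is $e(C):=\gamma(C)-a(C)\ge0$. A light child has at most half the size of its parent, so $2^{\ell(C)}\le m/2$ for every cluster.

The first result removes the competition among disjoint clusters.

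**Theorem 5.1.** *For any family $\mathcal A$ of disjoint clusters, the rates $R_A=e(A)$, $A\in\mathcal A$, are achievable together, with one round of discussion.*

*Proof.* See Appendix A.

**Example 5.1.** In (2.2), the heavy pair has excess 1 and the two light pairs have excess $1/2$. The three independent keys use up exactly the two bits of the source.

It remains to schedule families of disjoint clusters so that every cluster is served by itself or by its ancestors. For an integer $t$, define

$$\mathcal A_t:=\operatorname{maximal}\{A\text{ a cluster}\mid 2^{\ell(A)}e(A)\ge2^t\},\qquad k_t(A):=2^{t-\ell(A)}\ \text{ for }A\in\mathcal A_t. \tag{5.1}$$

The members of $\mathcal A_t$ are disjoint. The weight $2^{\ell(A)}$ makes the depth of the tree and the number of height scales add, rather than multiply, in the length of the schedule.

**Theorem 5.2.** *Each of the following is achieved with keys for clusters only.*

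1. *For every source and all $0<u\le v$, some achievable $R$ satisfies*
$$\bar R(B)\ge\frac{\min\{I(Z_B),v\}}{4\log(4mv/u)}\qquad\text{for every group $B$ with }I(Z_B)\ge u.$$
*In particular, $\kappa(Z_V)\le4\log(4m\Delta)$.*
2. *Every finite linear source has $\kappa(Z_V)\le12\log(2m)$.*
3. *Every source has $\kappa(Z_V)\le32\,(\log m)\log(4m)$.*

*One round of discussion suffices in parts 1 and 2, and two rounds suffice in part 3.*

*Proof.* See Appendix A.

Part 1 time-shares among the families (5.1). To remove the dependence on $\Delta$, widely separated scales must use the same samples, without a small key exposing a large one. For a linear source, a small key can be drawn from a small part of the source. For a general source, one user on each heavy path instead learns the observations of the others and then speaks at a low rate.

A logarithmic loss is necessary.

**Theorem 5.3.** *For every $m\ge2$ there is a binary linear source with $\Delta\le m$ and $\kappa(Z_V)\ge\frac12\log m$. If $m$ is a power of two, the bound is $\frac12\log(2m)$.*

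*Proof.* See Appendix A.

The worst-case price is therefore $\Theta(\log m)$ over finite linear sources. It is also $\Theta(\log m)$ over all sources with $\Delta\le m^c$, for any fixed $c\ge1$.

Finally, the critical values are themselves approximate capacities. A tuple $R$ describes a source of independent keys, with entropy function $h_R(S):=\sum_{A\cap S\ne\emptyset}R_A$. Let $\Lambda_j(R)$ be the sum of the $j$ smallest critical values of that source, and let $\Lambda_j(Z_V):=\lambda_1+\dots+\lambda_j$.

**Corollary 5.1.** *For every source and $1\le j\le m-1$,*

$$\frac{\Lambda_j(Z_V)}{8\log(8m^2)}\le\max_{R\text{ achievable}}\Lambda_j(R)\le\Lambda_j(Z_V).$$

*Moreover, one achievable $R$ has $\Lambda_j(R)\ge\Lambda_j(Z_V)/\kappa(Z_V)$ for all $j$. For $j=m-1$, the bounds read*

$$\frac{T(Z_V)}{8\log(8m^2)}\le\max_{R\text{ achievable}}\sum_A(|A|-1)R_A\le T(Z_V). \tag{5.2}$$

*Proof.* See Appendix A.

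For $j=1$, the upper bound is the secrecy capacity and is attained [4], [5]. The upper bound in (5.2) is the known monotonicity of total correlation under public discussion [18].

The MMI cannot be replaced in Theorem 5.2 by the larger capacity that a group has when all other users help it. Take $m$ uniform bits conditioned on even parity. Any pair can obtain one secret bit if the other users publish their bits. But $T(Z_V)=1$, so (5.2) gives $\sum_{i\ge2}\bar R(\{1,i\})\le1$. Some pair therefore receives at most $1/(m-1)$.

## VI. Conclusion

The hierarchy produced by agglomerative info-clustering can be distilled from any finite source, as a system of independent keys, with its heights reduced by a polylogarithmic factor. No protocol can increase the sum of the $j$ smallest critical values, for any $j$.

The results are asymptotic and use random binning, so they do not provide efficient decoders. We have not determined whether the second logarithm in Theorem 5.2(3) is needed. It can matter only for non-linear sources with superpolynomial $\Delta$. We also do not know whether the logarithm in (5.2) is needed.

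## Appendix A. Proofs of main results

**Lemma A.1.** *Every non-empty family $\mathcal G$ of disjoint clusters satisfies $D(\mathcal G)\le\sum_{C\in\mathcal G}a(C)$.*

*Proof.* For a node $A$ of the tree, let $\mathcal G_A$ consist of the members of $\mathcal G$ contained in $A$. We show by induction from the leaves that, whenever $\mathcal G_A$ is non-empty,

$$D(\mathcal G_A)\le\sum_{C\in\mathcal G_A}a(C)-a(A).$$

If $A\in\mathcal G$, both sides are zero. Otherwise, let $B_1,\dots,B_p$ be the children of $A$ that contain members of $\mathcal G$. By data processing and (4.1),

$$D(\mathcal G_A)=\sum_iD(\mathcal G_{B_i})+D\Big(\Big\{\bigcup\mathcal G_{B_i}\Big\}_i\Big)\le\sum_{C\in\mathcal G_A}a(C)-\sum_ia(B_i)+(p-1)\gamma(A).$$

At most one $B_i$ is heavy, and $a(A)\le\gamma(A)$. Hence $\sum_ia(B_i)\ge(p-1)\gamma(A)+a(A)$, which completes the induction. Take $A=V$. ∎

We state the basic protocol for functions of blocks of $N$ samples, so that it can be used twice. Let $\mathcal A$ be a family of disjoint clusters. For $A\in\mathcal A$ and $i\in A$, let $Y_i$ be a function of $Z_i^N$, and suppose that $I(Y_A)\ge N\tau_A$ with $\tau_A\ge 0$.

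Take $r$ from Proposition 4.2, applied to $Y_A$ with threshold $N\tau_A$. User $i$ publishes a bin of $Y_i$ of rate $r_i+\varepsilon$. The key of $A$ is a bin of $Y_A$ of rate $NR_A$. Below, the *nominal* rate of a bin is its rate with $\varepsilon=0$.

**Lemma A.2.** *Every member of $A$ can decode $Y_A$, and hence the key. Moreover, let $J$ be a non-empty family of these bins, and let $\mathcal G\subseteq\mathcal A$ be the clusters that contribute to $J$. The entropy of the scopes of $J$ exceeds its total nominal rate by at least*

$$N\sum_{A\in\mathcal G}\big(\tau_A-a(A)-R_A\big). \tag{A.1}$$

*Proof.* For $\emptyset\ne S\subsetneq A$, (4.3) gives $r(S)=r(A)-r(A\setminus S)\ge H(Y_S\mid Y_{A\setminus S})$. Proposition 4.3(1) then gives decodability.

For $A\in\mathcal G$, let $S_A\subseteq A$ be the union of the scopes of its bins in $J$. These bins have total nominal rate at most

$$r(S_A)+NR_A\le H(Y_{S_A})-N\tau_A+NR_A.$$

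By data processing and Lemma A.1, the joint entropy of the $Y_{S_A}$ is at least $\sum_{A\in\mathcal G}[H(Y_{S_A})-Na(A)]$. Subtracting gives (A.1). ∎

*Proof of Theorem 5.1.* Discard the clusters with zero excess. Use the basic protocol with $N=1$, $Y_i=Z_i$, $\tau_A=\gamma(A)$ and any $0<R_A<e(A)$. Then (A.1) is positive, so Proposition 4.3(2) applies for small $\varepsilon$. All messages and keys are thus asymptotically independent and uniform. Let $R_A$ tend to $e(A)$. ∎

For a cluster $C$, the route from $V$ to $C$ visits $\ell(C)+1$ heavy paths. Let $C_0,\dots,C_{\ell(C)}=C$ be the last cluster of the route on each of them. Since $a(C_0)=0$ and $a(C_{i+1})=\gamma(C_i)$,

$$\ell(C_i)=i,\qquad a(C)=\sum_{i<\ell(C)}e(C_i),\qquad\gamma(C)=\sum_{i\le\ell(C)}e(C_i). \tag{A.2}$$

Put $k_t[C]:=k_t(A)$ if some $A\in\mathcal A_t$ contains $C$, and $k_t[C]:=0$ otherwise.

**Lemma A.3.** *Every $A\in\mathcal A_t$ satisfies*

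$$2^{t+1}/m\le k_t(A)\le e(A),\qquad a(A)+k_t(A)<2^{t+1}.$$

*Every cluster $C$ and integer $t_0$ satisfy*

$$\sum_{t\ge t_0}k_t[C]\ge\gamma(C)/2-2^{t_0}. \tag{A.3}$$

*Proof.* The first two inequalities follow from $2^{\ell(A)}\le m/2$ and (5.1). By the maximality of $A$, its ancestors in (A.2) have $e(A_i)<2^{t-i}$ for $i<\ell(A)$. Hence

$$a(A)+k_t(A)\le\sum_{i\le\ell(A)}2^{t-i}<2^{t+1}.$$

For (A.3), let $M_t:=\{i\mid2^ie(C_i)\ge2^t\}$. If $M_t$ has least element $i_0$, then $C_{i_0}$ lies in some $A\in\mathcal A_t$, and $\ell(A)\le i_0$. So

$$k_t[C]\ge2^{t-i_0}\ge\frac12\sum_{i\in M_t}2^{t-i}.$$

The powers of two not exceeding a positive number $w$ sum to more than $w$. Summing over all integers $t$ and using (A.2) therefore gives

$$\sum_tk_t[C]\ge\frac12\sum_i2^{-i}\cdot2^ie(C_i)=\gamma(C)/2.$$

Since $k_t[C]\le2^t$, the terms with $t<t_0$ contribute at most $2^{t_0}$. ∎

*Proof of Theorem 5.2(1).* Let $t_0=\lfloor\log(u/4)\rfloor$ and $t_1=\lceil\log(mv/8)\rceil$. Divide the samples equally among the integers $t_0\le t\le t_1$. There are at most $\log(4mv/u)$ of them. On the samples assigned to $t$, Theorem 5.1 gives each $A\in\mathcal A_t$ a key of rate $k_t(A)$.

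Consider a cluster $C$ with $\gamma(C)\ge u$.

- If $k_{t_1}[C]>0$, then $k_{t_1}[C]\ge2^{t_1+1}/m\ge v/4$.
- Otherwise $k_t[C]=0$ for all $t\ge t_1$, and (A.3) gives $\sum_{t_0\le t\le t_1}k_t[C]\ge\gamma(C)/4$.

This proves the bound for clusters, and Proposition 4.1(1) extends it to all groups. For the bound on $\kappa$, let $u$ and $v$ be the smallest and largest positive critical values. ∎

**Lemma A.4.** *Let $Z_A$ be finite linear, and let $0<\tau\le I(Z_A)$. For all large $N$ there are functions $Y_i$ of $Z_i^N$ with $I(Y_A)\ge N\tau$ and $H(Y_A)\le N|A|^2\tau$.*

*Proof.* Let $\mathbb F$ be the field and $b=\log|\mathbb F|$. Let $W_i$ be the space of linear forms in the underlying uniform vectors that $Z_i^N$ determines. Put $W_S=\sum_{i\in S}W_i$, so that $H(Z_S^N)=b\dim W_S$. Define

$$\mathcal L:=\Big\{(w_i)\in\bigoplus_{i\in A}W_i\ \Big|\ \sum_iw_i=0\Big\}.$$

For a partition $\mathcal P$ of $A$, let $\phi_{\mathcal P}$ sum the coordinates within each block. It maps $\mathcal L$ onto the zero-sum tuples of $\bigoplus_{B\in\mathcal P}W_B$. This image has dimension $ND(\mathcal P)/b$, which is an integer and hence at least

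$$d_{\mathcal P}:=\lceil(|\mathcal P|-1)N\tau/b\rceil.$$

Draw $d=\lceil(|A|-1)N\tau/b\rceil+\lceil m\log m\rceil$ independent uniform elements of $\mathcal L$. Project their images under $\phi_{\mathcal P}$ onto a fixed quotient of dimension $d_{\mathcal P}$. A union bound over hyperplanes shows that they fail to span it with probability less than $|\mathbb F|^{d_{\mathcal P}-d}\le m^{-m}$. There are at most $m^m$ partitions, so some draw succeeds for all of them.

Let $Y_i$ be the values of the $i$-th coordinates of these $d$ elements. For the source $Y_A$, the space of zero-sum tuples of a partition $\mathcal P$ contains the images just considered. Its dimension is therefore at least $d_{\mathcal P}$, which gives $I(Y_A)\ge N\tau$. Finally, $H(Y_A)\le|A|\,db\le N|A|^2\tau$ for large $N$. ∎

*Proof of Theorem 5.2(2).* Let $L=\lceil\log(4m^3)\rceil$, and fix an integer $t_0$. Divide the samples into $L$ equal slots, one for each residue modulo $L$.

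In a slot, run the basic protocol on the same samples for every $t\ge t_0$ of that residue. Only finitely many $\mathcal A_t$ are involved. At level $t$, use

$$\mathcal A=\mathcal A_t,\qquad\tau_A=a(A)+k_t(A),\qquad R_A=k_t(A)/2,$$

with the variables $Y_i$ supplied by Lemma A.4 for a common large $N$. Lemma A.3 gives $\tau_A\le\gamma(A)$, as required. Decodability follows from Lemma A.2.

By Lemmas A.3 and A.4, all the bins of level $t$ have total nominal rate at most

$$\sum_{A\in\mathcal A_t}H(Y_A)\le Nm^22^{t+1}.$$

Take any non-empty family of bins from the slot, and let $t$ be its highest level. By (A.1), the entropy of its level-$t$ scopes exceeds its level-$t$ nominal rate by at least $N2^t/m$. All the lower levels in the slot have total nominal rate less than

$$Nm^22^{t+2-L}\le N2^t/m.$$

So Proposition 4.3(2) applies to all the bins of the slot, for small $\varepsilon$.

By (A.3), every cluster has $\bar R(C)\ge(\gamma(C)/2-2^{t_0})/(2L)$. Letting $t_0\to-\infty$ gives $\kappa\le4L\le12\log(2m)$. ∎

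*Proof of Theorem 5.2(3).* If $I(Z_V)=0$, the children of $V$ are independent and can be treated separately. So assume $I(Z_V)>0$. Every cluster then has positive excess.

*Step 1: rates on a heavy path.* Consider a heavy path $A_1\supset\dots\supset A_p\supset A_{p+1}=\{o\}$ with $p\ge1$. Write $a=a(A_1)$ and $\gamma_j=\gamma(A_j)$, and call $o$ the *hub*.

Let $r^{(j)}$ satisfy (4.3) on $A_j$ with $\tau=\gamma_j$. Set $r_i=r_i^{(j)}$ for $i\in A_j\setminus A_{j+1}$, and $r_o=0$. By the equality case of (4.1), the constraints in (4.3) for the children of $A_j$ add up to an equality. Each of them is therefore tight, including the one for $A_{j+1}$. Subtracting it gives

$$r(S)\le h(S\cup A_{j+1})-h(A_{j+1})\qquad\text{for }S\subseteq A_j\setminus A_{j+1}, \tag{A.4}$$

with equality for $S=A_j\setminus A_{j+1}$.

Put $f:=h-r$ on the subsets of $A_1$. Submodularity and (A.4) give $f(S\cap A_j)\ge f(S\cap A_{j+1})$. Consequently,

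$$f(S)\ge h(\{o\})=f(A_1)\quad\text{if }o\in S, \tag{A.5}$$

$$f(S)\ge\gamma_j\quad\text{if }S\cap A_j\ne\emptyset,\ j\le p. \tag{A.6}$$

For (A.6) with $o\notin S$, apply (4.3) to the innermost non-empty set $S\cap A_{j'}$. If $o\in S$, use (A.5) and $h(\{o\})\ge\gamma_p$.

*Step 2: rings.* For an integer $s$, the *ring* $E_s$ is the union of the sets $A_j\setminus A_{j+1}$ with $2^s\le e(A_j)<2^{s+1}$. Call it *eligible* if it is non-empty and $2^s\ge a/m$. For an eligible ring, put

$$\tau_s:=a+2^s,\qquad\sigma_s:=\min\{f(S)\mid E_s\subseteq S\subseteq A_1\},$$

and let $S_s$ attain the minimum. By (A.6), $\sigma_s\ge\tau_s$.

Write $E_s=A_j\setminus A_{j'}$. The equality case of (A.4) gives $f(E_s)=h(E_s)+h(A_{j'})-h(A_j)$. Bound $h(E_s)$ by the sum of the entropies of the light children it contains, and use the equality case of (4.1). This yields

$$\sigma_s\le f(E_s)\le\sum_{j\le i<j'}(q(A_i)-1)\gamma_i\le(m-1)(a+2^{s+1})\le2m^22^s. \tag{A.7}$$

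*Step 3: one slot.* Let $L=\lceil\log(8m^2)\rceil$. Divide the samples into $M=L\lfloor\log m\rfloor$ equal slots, indexed by a value of $\ell$ and a residue modulo $L$. In a slot, use the heavy paths with that value of $\ell$. Their top clusters are disjoint. On each of these paths:

- Every user $i\ne o$ publishes a bin of $Z_i$ of rate $r_i+\varepsilon$.
- For each eligible $s$ of the given residue, the hub publishes a bin of $Z_{S_s}$ of rate $\sigma_s-\tau_s+\varepsilon$.
- For each such $s$, a second bin $K'_s$ of $Z_{S_s}$, of rate $2^{s-1}$, is kept secret.

The hub can compute these bins. Indeed, for $S\subseteq A_1\setminus\{o\}$, (A.5) gives $r(S)\ge h(A_1)-h(A_1\setminus S)$, so the hub decodes $Z_{A_1}$ from the first round.

Every $i\in E_s$ decodes $Z_{S_s}$, and hence $K'_s$. To see this, take a non-empty $S\subseteq S_s\setminus\{i\}$. Since $i\in S_s\setminus S$, (A.6) gives

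$$r(S)+\sigma_s-\tau_s=h(S_s)-h(S_s\setminus S)+f(S_s\setminus S)-\tau_s\ge h(S_s)-h(S_s\setminus S).$$

Next we check independence. Take a non-empty family of bins from one path. Let $S$ be the union of its scopes and $\rho$ its total nominal rate. We claim that $h(S)-\rho>a$.

If the family has no bin belonging to a ring, then $h(S)-\rho\ge f(S)\ge\gamma_1>a$. Otherwise, let $s$ be its largest ring index. Then $f(S)\ge\sigma_s$. The two bins of any lower ring $s'$ have total nominal rate at most $\sigma_{s'}$. By (A.7),

$$h(S)-\rho\ge\tau_s-2^{s-1}-\sum_{s'}\sigma_{s'}>a+2^{s-1}-4m^22^{s-L}\ge a,$$

where the sum is over the eligible $s'<s$ of the same residue. This proves the claim.

For a family of bins from several paths, the joint entropy of the scopes falls short of the sum of their entropies over the paths by at most the sum of the corresponding values $a$. This follows from data processing and Lemma A.1. Hence Proposition 4.3(2) applies to all the bins of the slot, for small $\varepsilon$.

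*Step 4: cluster keys.* Over all the slots, every eligible ring now shares with its hub a key $K_s'$ of rate $2^{s-1}/M$. These keys are independent of each other and of the discussion.

For each eligible $s$, the hub draws a fresh uniform key $K_s$ of rate $2^{s-2}/M$. It sends the tuple $(K_{s'})_{s'\le s}$ to ring $s$, using $K'_s$ as a one-time pad. The pad is long enough because $\sum_{s'\le s}2^{s'-2}<2^{s-1}$. The keys $K_s$ remain independent of the entire transcript. Each $K_s$ is known to the hub and to all rings of index at least $s$. These users form the largest cluster on the path with excess at least $2^s$.

Finally, consider a cluster $C$ and the decomposition (A.2). If $C_i$ corresponds to an eligible ring, then $C$ receives a key of rate more than $e(C_i)/(8M)$ from that path. Otherwise $i\ge1$ and $e(C_i)<2a(C_i)/m\le2\gamma(C)/m$. The excesses of the second kind sum to at most

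$$\frac{2(\lfloor\log m\rfloor-1)}{m}\,\gamma(C)\le\frac{\gamma(C)}2.$$

Therefore $\bar R(C)\ge\gamma(C)/(16M)$, and $16M\le32(\log m)\log(4m)$. ∎

*Proof of Theorem 5.3.* Let $d=\lfloor\log m\rfloor-1$, and let $X$ consist of $2^d$ independent uniform bits. For every dyadic interval $b$ of their positions, create a user who observes $X_b$. Add a second user who observes all of $X$. This makes $2^{d+1}$ users, and any remaining users observe a constant. The case $m=4$ is (2.1).

For $0\le j\le d$, let $V_j$ be the users whose intervals have length at least $2^j$. They are connected by pairs with nested intervals, and each such pair has mutual information at least $2^j$. By (3.1), $I(Z_{V_j})\ge2^j$. All positive heights thus lie in $[1,2^d]$, so $\Delta\le m$.

Fix any sequence of protocols achieving $R$. Let $Q_j$ be the tuple of keys $K_A$ with $A\supseteq V_j$, and let $c_j=\bar R(V_j)$. Let $Q_{-1}$ be empty and $c_{-1}=0$. Then $Q_{j-1}$ is part of $Q_j$, and

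$$H(Q_j\mid F,Q_{j-1})=n(c_j-c_{j-1})+o(n).$$

We first dispose of the private randomization. Given all observations, the indicator of a transcript factors into one term for each user. Hence, given $(F,X_b^n)$, the randomization $U_b$ is independent of $X^n$ and of the other users' randomizations.

Take distinct users $b,b'\in V_j$, with estimates $\hat Q$ and $\hat Q'$ of $Q_j$. These estimates are independent given $(F,X_b^n)$. By Fano's inequality, $H(\hat Q\mid F,X_b^n)\le H(\hat Q\mid\hat Q')=o(n)$. So $H(Q_j\mid F,X_b^n)=o(n)$, and

$$I(F,Q_j;X_b^n)=I(F,Q_{j-1};X_b^n)+n(c_j-c_{j-1})+o(n). \tag{A.8}$$

Let $J_j$ be the sum of $I(F,Q_j;X_b^n)$ over the $2^{d-j}$ intervals of length $2^j$, and let $J_{-1}=0$. The two halves of an interval are independent. The information that $(F,Q_{j-1})$ carries about the interval is therefore at least the sum of the information it carries about the halves. Summing (A.8) gives

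$$J_j\ge J_{j-1}+2^{d-j}n(c_j-c_{j-1})-o(n).$$

Since $J_d\le H(X^n)=n2^d$, we obtain

$$2^d\ge\sum_{j=0}^d2^{d-j}(c_j-c_{j-1})=c_d+\sum_{j<d}2^{d-j-1}c_j.$$

This inequality extends to the closure of the achievable tuples. For $d=1$ it is the bound $c_0+c_1\le2$ of Section II. If $c_j\ge2^j/\kappa$ for all $j$, it gives $\kappa\ge1+d/2$, which proves both claims. ∎

*Proof of Corollary 5.1.* For the upper bound, fix a partition $\mathcal P$ of $V$. Give each block the observations and randomizations of its members. Before the discussion, the total correlation among the blocks is $nD(\mathcal P)$.

A message from one block lowers this total correlation, conditioned on the transcript so far, by the sum of the conditional informations that the message carries about the other blocks. So it never increases. Pass to the key estimates by data processing, and apply Fano's inequality and the secrecy condition. This gives $D_R(\mathcal P)\le D(\mathcal P)$, where $D_R$ is computed from $h_R$.

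By (4.2), the function $\sum_i(\gamma-\lambda_i)^+$ is then at least as large for the keys as for the source. The upper bound follows from the identity

$$\lambda_1+\dots+\lambda_j=\max_\gamma\Big[j\gamma-\sum_i(\gamma-\lambda_i)^+\Big].$$

For the lower bounds, note that the number of critical values at least $\lambda$ is $\sum_C(|C|-1)$, summed over the maximal clusters of height at least $\lambda$. Suppose each of these clusters has $\bar R(C)\ge\lambda/\kappa'$. Its MMI under $h_R$ is at least $\bar R(C)$, so it lies in a cluster of $h_R$ of height at least $\lambda/\kappa'$. Hence $h_R$ has at least as many critical values at least $\lambda/\kappa'$. Taking $\lambda=\lambda_i$ shows that the $i$-th critical value of $h_R$ is at least $\lambda_i/\kappa'$.

For a tuple satisfying (3.2), this holds for all $i$ with $\kappa'=\kappa(Z_V)$, which proves the simultaneous statement.

For a fixed $j$ with $\lambda_j>0$, apply Theorem 5.2(1) with $v=\lambda_j$ and $u=\lambda_j/(2m)$. The argument then applies, with $\kappa'=4\log(8m^2)$, to every $i\le j$ with $\lambda_i\ge u$. The remaining $\lambda_i$ sum to at most $\lambda_j/2\le\Lambda_j(Z_V)/2$, which proves the lower bound. The case $\lambda_j=0$ is trivial.

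Finally, $\Lambda_{m-1}(R)$ is the total correlation of $h_R$, which equals $\sum_A(|A|-1)R_A$. ∎

## References

[1] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced and T. Liu, "Info-clustering: A mathematical theory for data clustering," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2016.

[2] C. Chan, A. Al-Bashabsheh, J. Ebrahimi, T. Kaced and T. Liu, "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, 2015.

[3] C. Chan, A. Al-Bashabsheh and Q. Zhou, "Agglomerative info-clustering," arXiv:1701.04926, 2017.

[4] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[5] C. Chan, "On tightness of mutual dependence upperbound for secret-key capacity of multiple terminals," arXiv:0805.3200, 2008.

[6] C. Chan, A. Al-Bashabsheh, Q. Zhou, N. Ding, T. Liu and A. Sprintson, "Successive omniscience," *IEEE Trans. Inf. Theory*, 2016.

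[7] H. Tyagi and S. Watanabe, "Universal multiparty data exchange and secret key agreement," *IEEE Trans. Inf. Theory*, 2017.

[8] C. Ye and P. Narayan, "The secret key–private key capacity region for three terminals," arXiv:cs/0511047, 2005.

[9] H. Zhang, L. Lai, Y. Liang and H. Wang, "The capacity region of the source-type model for secret key and private key generation," *IEEE Trans. Inf. Theory*, 2014.

[10] R. A. Chou and A. Yener, "Secret-key generation in many-to-one networks: An integrated game-theoretic and information-theoretic approach," arXiv:1710.04643, 2017.

[11] M. Langberg and M. Effros, "Multiple key-cast over networks," arXiv:2302.03524, 2023.

[12] M. Pathegama and S. Bhattacharya, "Tightness of the partition bound for multiterminal secret key capacity," arXiv:2611.29616, 2026.

[13] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

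[14] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[15] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, 1983.

[16] C. Chan, M. Mukherjee, N. Kashyap and Q. Zhou, "Upper bounds via lamination on the constrained secrecy capacity of hypergraphical sources," arXiv:1805.01115, 2018.

[17] H. Narayanan, "The principal lattice of partitions of a submodular function," *Linear Algebra Appl.*, 1991.

[18] N. J. Cerf, S. Massar and S. Schneider, "Multipartite classical and quantum secrecy monotones," *Phys. Rev. A*, 2002.
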